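# Equal Sharing of Cross-Group Ties Maximizes Diffusion to the Disadvantaged Group

Claude

*Autonomous unpublished manuscript*

**Abstract.** When information originates mostly in one group, the other group relies on cross-group ties to receive it. Jahani, Eckles and Pentland (2022) argued from counts of short paths that concentrating these ties on a few brokers harms the receiving group as a whole. We prove this for the full independent cascade. On every regular network, the reach of the cascade in the disadvantaged group is at most a benchmark determined by homophily, minus a penalty proportional to the variance of cross-group degrees. This holds for every degree $d\ge3$ and every transmission probability, on both sides of the epidemic threshold. The benchmark is sharp whenever ties can be shared equally, and we characterize the networks that approach it. On networks with few short cycles a matching lower bound holds, so the loss over paths of all lengths is, up to constants, the excess assortativity on paths of length 2. We also prove versions for unequal degrees: one for arbitrary networks with limited attention, and one showing that reach falls under every mean-preserving spread of cross-group propensities in the mixed-propensity block model.

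## 1 Introduction

News of a job or an investment often starts in one part of a society and reaches the rest through personal contacts. The usual measure of the barrier between two groups is homophily, which records how many ties cross between them. It does not record who holds those ties. They may be spread over all members of a group or held by a few brokers.

Jahani et al. (2022) showed that this distinction matters. In 56 school networks, they found more assortativity on paths of length 2 and 3 than the degree-corrected stochastic block model (DCSBM; Karrer and Newman, 2011) predicts. A model with node-specific cross-group propensities removed much of the discrepancy. They drew two broader conclusions: any unequal distribution of cross-group ties harms the whole receiving group, and variation in these ties may be the main factor behind unequal diffusion. Their guarantees, however, cover paths of length at most 2. A cascade uses paths of every length, and its reach is not a linear function of path counts.

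In this paper, we prove precise forms of both conclusions for cascades. Call the advantaged group red and the other group blue. Let $\rho(G)$ be the expected fraction of blue nodes eventually informed in a $d$-regular network $G$, and let $V(G)$ be the within-group variance of cross-group degrees. Our main result is

$$
\rho^*-C\,V(G)-(\text{a short-cycle term})\ \le\ \rho(G)\ \le\ \rho^*-\eta\,V(G). \tag{1}
$$

The benchmark $\rho^*$ and the positive constants $\eta,C$ depend on the network only through $d$ and the two mean cross-group degrees. The upper bound holds for every finite network, with no randomness or expansion assumption. When the two means are integers, $\rho^*$ is the exact supremum of $\rho$.

In section 2, we relate $V$ to assortativity and review earlier work. In section 3, we define the cascade and the benchmark. In section 4, we prove (1) and identify the optimal networks. In section 5, we treat unequal degrees. Two algebraic lemmas are proved in the appendix. All networks are undirected.

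## 2 Background

### 2.1 Brokerage and Assortativity on Paths of Length 2

Let $G$ be a simple $d$-regular graph whose $n$ nodes form groups $R$ and $B$, of sizes $n_R$ and $n_B$. Node $i$ belongs to group $g_i$ and has $c_i$ neighbors in the other group. Let $a>0$ and $b>0$ be the means of $c_i$ over $R$ and $B$, so that $n_Ra=n_Bb$. We measure brokerage by

$$
V=\frac1n\Big[\sum_{i\in R}(c_i-a)^2+\sum_{i\in B}(c_i-b)^2\Big].
$$

Counting by the middle node, the number of red-to-blue paths of length 2 is

$$
\sum_i c_i(d-c_i)=n_R\,a(d-a)+n_B\,b(d-b)-nV .
$$

Thus $nV$ is the number of such paths lost to unequal sharing. The second order assortativity $r^{(2)}$ of Jahani et al. (2022) exceeds its value at $V=0$ by $(a+b)^2V/(ab\,d(d-1))$. Related two-step effects of variable homophily appear in Altenburger and Ugander (2018) and Evtushenko and Kleinberg (2021).

### 2.2 Longer Paths

The comparison can reverse at length 3. Take $d=4$, groups of equal size and no short cycles. If every $c_i=3$, a blue node has $3$, $6$ and $15$ red nodes at distances 1, 2 and 3. Now take two components of equal size, one with $c_i=2$ and one with $c_i=4$. Homophily is unchanged, but the average counts are $3$, $4$ and $27$.

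With rare red seeds and reliable transmission, the unequal network therefore informs more blue nodes within three rounds. So (1) cannot be proved by comparing paths length by length, or by induction on time.

### 2.3 Existing Bounds on Diffusion

Lemonnier et al. (2014) bound the size of a cascade through a spectral radius. Karrer and Newman (2010) and Abbe et al. (2017) give message-passing bounds, which take the whole network as input. Fibich and Levin (2023) give bounds for Bass diffusion that hold across network structures. Bizzotto et al. (2026) bound final epidemic sizes when only the row or column sums of the next-generation matrix are known. Ma et al. (2020) study bridge nodes in specific random networks.

Partitions with $V=0$ are called equitable. They are known to give exact low-dimensional reductions of mean-field epidemics (see Prasse et al., 2021). To our knowledge, they have not been shown to be extremal for diffusion.

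Our argument starts from the known message-passing bound (Lemma 1). It also uses the reduction from edge variables to node variables behind the weighted Ihara–Bass formula (Watanabe and Fukumizu, 2009). The infinite regular tree is extremal in several other problems on regular graphs (Csikvári, 2016). The new step is to show that the average effect of brokerage on the blue group is bounded by a quadratic form that is nonnegative edge by edge.

## 3 Model

### 3.1 Preliminary

**Cascade:** A node of group $g$ is a seed with probability $1-s_g$, where $0<s_R<s_B\le1$. Each edge is open with probability $p\in(0,1)$, and $q=1-p$. All these choices are independent. A node is informed if its open cluster contains a seed. This is the final state of the independent cascade (Kempe et al., 2003). The case $s_B=1$ means that only red nodes originate information.

**Reach:** $\rho(G)$ is the expected fraction of blue nodes that are informed.

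**Short Cycles:** $\chi_\ell(G)$ is the fraction of blue nodes whose ball of radius $\ell$, as an induced subgraph, contains a cycle.

**Notation:** In sections 3 and 4, $G$ is $d$-regular with $d\ge3$ unless stated otherwise. Constants, including those in $O(\cdot)$, depend only on $d,a,b,p,s_R,s_B$. We write

$$
K_g=s_g\,p\,q^{d-2},\qquad w_c=\frac1{d-2},\qquad U_c=w_c(1+w_c)\le 2 .
$$

Maximizing $pq^{d-2}$ over $p$ gives

$$
K_R<K_B\le w_c(1+w_c)^{-(d-1)}. \tag{2}
$$

### 3.2 Setup

Let $(v_{ij})$, indexed by directed edges, be the smallest nonnegative solution of the first system below, and define $u_i$ by the second:

$$
v_{ij}=s_{g_i}\prod_{k\sim i,\,k\ne j}(q+pv_{ki}),\qquad u_i=s_{g_i}\prod_{k\sim i}(q+pv_{ki}).
$$

This solution is the limit of iteration from zero and lies in $[0,1]$. The iteration shows that $u_i$ is the probability that the root cluster is finite and has no seed, when the cascade is run on the tree of non-backtracking walks from $i$.

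**Lemma 1.** *Node $i$ is uninformed with probability at least $u_i$.*

*Proof.* For an induced subgraph $G'$, let $u(G',j)$ be the probability that $j$ is uninformed in the cascade on $G'$. This happens exactly when $j$ is not a seed and, for each neighbor $k$, either $jk$ is closed or $k$ is uninformed in $G'-j$. Decreasing events of independent variables are positively correlated (Harris, 1960), so

$$
u(G',j)\ge s_{g_j}\prod_{k\sim j,\ k\in G'}\big(q+p\,u(G'-j,k)\big). \tag{3}
$$

Each factor $q+pv_{kj}$ is at most 1. Induction on $|G'|$ therefore gives $u(G',j)\ge v_{ji}$ whenever $i$ is a neighbor of $j$ outside $G'$. Now apply (3) to $G$. ∎

With $w_{ij}=pv_{ij}/q$, the equations become

$$
w_{ij}=K_{g_i}\prod_{k\sim i,\,k\ne j}(1+w_{ki}),\qquad \frac{p\,u_i}{q^2}=K_{g_i}\prod_{k\sim i}(1+w_{ki}). \tag{4}
$$

By (2), iteration from zero stays at or below $w_c$. Hence $0<w_{ij}\le w_c$.

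### 3.3 The Equal-Sharing Benchmark

If every node had its group's mean number of cross-group ties, messages would depend only on the groups of sender and receiver. Equations (4) would reduce to

$$
\begin{aligned}
U_R&=w_{RR}(1+w_{RR})=w_{RB}(1+w_{BR})=K_R(1+w_{RR})^{d-a}(1+w_{BR})^{a},\\
U_B&=w_{BB}(1+w_{BB})=w_{BR}(1+w_{RB})=K_B(1+w_{BB})^{d-b}(1+w_{RB})^{b}.
\end{aligned} \tag{5}
$$

These equations make sense for all real $a,b\in(0,d]$.

**Lemma 2.** *System (5) has exactly one positive solution with $U_R,U_B<U_c$. It satisfies $U_R<U_B$.*

We fix this solution and define the benchmark

$$
\rho^*=1-q^2U_B/p .
$$

We also abbreviate

$$
x=w_{RB},\quad y=w_{BR},\quad S=1+x+y,\quad \sigma_g=\frac{w_{gg}}{1+2w_{gg}},\quad N=\sigma_BS+xy,
$$

$$
\gamma_R=\log\frac{1+y}{1+w_{RR}},\qquad \gamma_B=\log\frac{1+w_{BB}}{1+x}.
$$

Lemma 2 gives $\sigma_R<\sigma_B<1/d$. The quantity $\gamma_g$ is the direct cost to a node of group $g$ of replacing a red neighbor by a blue one. The next lemma compares this cost with a quantity $\Gamma_g$, which will measure how the same replacement changes the node's importance to the blue group.

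**Lemma 3.**

*(i) We have $\gamma_R,\gamma_B>0$, $\ N\ge(U_R+U_B)/2$, and*
$$\frac{xy}{(1+x)(1+y)}\le\Big(\frac{w_{BB}}{1+w_{BB}}\Big)^2 .$$

*(ii) For $0\le t\le U_B/N$, put*
$$
\Gamma_R=\frac{U_B-txy}{S}-t\sigma_R,\qquad \Gamma_B=\frac{N-tU_R}{S},\qquad \kappa_g=\frac{\Gamma_g}{\gamma_g}.
$$
*Then $\kappa_R,\kappa_B>0$ and $U_R/U_B\le\kappa_R/\kappa_B\le U_B/U_R$.*

Both lemmas are proved in the appendix.

## 4 Diffusion in Regular Networks

### 4.1 Optimality of Equal Sharing

**Theorem 1.** *There is a constant $\eta>0$ such that every $d$-regular network with mean cross-group degrees $a,b$ satisfies*
$$\rho(G)\le\rho^*-\eta V(G).$$

*Proof.* **Step 1: comparison with a linear system.** Let $e_i$ be the number of blue neighbors of $i$, minus the mean of this number over the group of $i$. Then $e$ sums to zero over each group and $\sum_ie_i^2=nV$. Put

$$
f_i=\gamma_{g_i}e_i,\qquad w^*_{ij}=w_{g_ig_j},\qquad \theta_{ij}=\frac{w^*_{ij}}{1+w^*_{ij}},\qquad \zeta_{ij}=\log\frac{w_{ij}}{w^*_{ij}},\qquad \xi_i=\log\frac{p\,u_i}{q^2U_{g_i}} .
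$$

Dividing (4) by (5) and taking logarithms gives

$$
\zeta_{ij}=f_i+\sum_{k\sim i,\,k\neq j}\psi_{ki}(\zeta_{ki}),\qquad \xi_i=f_i+\sum_{k\sim i}\psi_{ki}(\zeta_{ki}), \tag{6}
$$

where $\psi_{ki}(z)=\log(1-\theta_{ki}+\theta_{ki}e^z)$. Since $0\le\psi_{ki}''\le1/4$,

$$
\theta_{ki}z\le\psi_{ki}(z)\le\theta_{ki}z+z^2/8\qquad\text{for all real }z. \tag{7}
$$

Define $(M\zeta)_{ij}=\sum_{k\sim i,\,k\ne j}\theta_{ki}\zeta_{ki}$ and $\vartheta_{ij}=(\theta_{ij}\theta_{ji})^{1/2}$. Lemmas 2 and 3(i) give

$$
\vartheta_{ij}\le \frac{w_{BB}}{1+w_{BB}}<\frac1{d-1}.
$$

By (5), $\theta_{ki}/\theta_{ik}=U_{g_k}/U_{g_i}$. Rescaling coordinate $ij$ by $U_{g_i}^{1/2}$ therefore turns the nonzero entries of $M$ into $\vartheta_{ki}$. There are $d-1$ of them in each row and column. It follows that $(I-M)^{-1}=\sum_{m\ge0}M^m$ is entrywise nonnegative and has norm $O(1)$ on both $\ell^1$ and $\ell^2$.

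Let $\hat\zeta,\hat\xi$ solve (6) with each $\psi_{ki}(z)$ replaced by $\theta_{ki}z$. By (7),

$$
\zeta\ge\hat\zeta,\qquad \xi\ge\hat\xi . \tag{8}
$$

**Step 2: reduction to nodes.** The linear equations give $\hat\zeta_{ij}=\hat\xi_i-\theta_{ji}\hat\zeta_{ji}$. Solving the two equations on each edge yields $\theta_{ji}\hat\zeta_{ji}=L_{ji}(\hat\xi)$, where

$$
L_{ji}(z)=\frac{U_{g_j}z_j-w^*_{ij}w^*_{ji}z_i}{1+w^*_{ij}+w^*_{ji}}\qquad(z\in\mathbb R^n).
$$

Hence $H\hat\xi=f$, with $(Hz)_i=z_i-\sum_{j\sim i}L_{ji}(z)$.

The operator $H$ is self-adjoint for $\langle z,z'\rangle=\sum_iU_{g_i}z_iz_i'$. In orthonormal coordinates its diagonal entries are $1+\sum_{j\sim i}\vartheta_{ij}^2/(1-\vartheta_{ij}^2)$, and its entries on edges are $-\vartheta_{ij}/(1-\vartheta_{ij}^2)$. Summing absolute values along a row gives $\|H\|\le1+d/(d-2)\le4$.

**Step 3: the blue average is a quadratic form.** Let $\lambda$ equal $1$ on blue nodes and

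$$
t=\frac{aU_B}{S\,(1-(d-a)\sigma_R)+a\,xy}
$$

on red nodes. Since $1-(d-a)\sigma_R\ge a/d>a\sigma_B$, we have $0<t\le U_B/N$. Take $\Gamma_g$ and $\kappa_g$ from Lemma 3 with this $t$. The values of $L_{ji}(\lambda)$ are:

| | $j$ red | $j$ blue |
|---|---|---|
| $i$ red | $t\sigma_R$ | $(U_B-txy)/S$ |
| $i$ blue | $(tU_R-xy)/S$ | $\sigma_B$ |

In each row, the second entry exceeds the first by $\Gamma_{g_i}$. Our choice of $t$ makes the red average of $H\lambda$ zero. Its blue average is $\mu=1-d\sigma_B+b\Gamma_B>0$. Therefore

$$
H\lambda=\mu\mathbf 1_B-\kappa f,
$$

where $\kappa$ multiplies coordinate $i$ by $\kappa_{g_i}$. Also $\langle H\lambda,\hat\xi\rangle=\langle\lambda,f\rangle=0$, because $f$ sums to zero over each group. We obtain

$$
\mu U_B\sum_{i\in B}\hat\xi_i=\langle\kappa f,\hat\xi\rangle=\langle\kappa H\hat\xi,\hat\xi\rangle. \tag{9}
$$

**Step 4: positivity on each edge.** For any $z\in\mathbb R^n$,

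$$
\langle\kappa Hz,z\rangle=(1-d\sigma_B)\langle\kappa z,z\rangle+\sum_i\sum_{j\sim i}\kappa_{g_i}U_{g_i}z_i\big(\sigma_Bz_i-L_{ji}(z)\big).
$$

We group the double sum by undirected edges. An edge inside group $g$ contributes

$$
\kappa_gU_g\Big[(\sigma_B-\sigma_g)(z_i^2+z_j^2)+\frac{U_g}{1+2w_{gg}}(z_i-z_j)^2\Big]\ge0 .
$$

An edge with $i$ red and $j$ blue contributes

$$
\frac1S\Big[N\big(\kappa_RU_Rz_i^2+\kappa_BU_Bz_j^2\big)-(\kappa_R+\kappa_B)U_RU_Bz_iz_j\Big].
$$

This is also nonnegative, because Lemma 3 gives

$$
\frac{\kappa_R+\kappa_B}{\sqrt{\kappa_R\kappa_B}}\le\frac{U_R+U_B}{\sqrt{U_RU_B}}\le\frac{2N}{\sqrt{U_RU_B}} .
$$

Since $\|\hat\xi\|\ge\|f\|/4$, equation (9) now yields

$$
\sum_{i\in B}\hat\xi_i\ge\eta_0\,nV,\qquad \eta_0=\frac{(1-d\sigma_B)\,(\min_g\kappa_g)\,(\min_gU_g\gamma_g^2)}{16\,\mu U_B}>0 .
$$

For blue $i$ we have $u_i=(1-\rho^*)e^{\xi_i}$. By Lemma 1, (8) and $e^z\ge1+z$,

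$$
1-\rho(G)\ge\frac1{n_B}\sum_{i\in B}u_i\ge(1-\rho^*)(1+\eta_0V). \tag{10}
$$

Take $\eta=(1-\rho^*)\eta_0$. ∎

*Remark 1.* The theorem extends to networks of maximum degree at most $d$. Take two copies of such a network, join each node of degree less than $d$ to its twin, and repeat until the network is regular. This preserves $a$, $b$ and $V$, and it cannot lower $\rho$.

### 4.2 Size of the Loss

We next show that, apart from short cycles, nothing else about the network can cause a loss of larger order than $V$.

**Theorem 2.** *There is a constant $C$ such that, for every $d$-regular network with means $a,b$ and every integer $\ell\ge1$,*
$$\rho(G)\ge\rho^*-CV(G)-\chi_\ell(G)-2e^{-\ell/C}.$$

*Proof.* **Step 1: the nonlinear remainder.** We use unweighted norms. By (8), the negative part of $\zeta$ satisfies $\|\zeta^-\|_2\le\|\hat\zeta\|_2=O(\sqrt{nV})$.

If $\zeta_{ki}>0$, then $w^*_{ki}<w_{ki}\le w_c$. By convexity, $\psi_{ki}(\zeta_{ki})/\zeta_{ki}$ is at most the slope of the chord of $\log(1+e^z)$ between $\log w^*_{ki}$ and $\log w_c$. This slope is strictly less than $w_c/(1+w_c)=1/(d-1)$. There are at most four such chords, so some constant $\vartheta'<1/(d-1)$ satisfies

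$$
\zeta^+_{ij}\le|f_i|+\vartheta'\sum_{k\sim i,\,k\ne j}\zeta^+_{ki}.
$$

Hence $\|\zeta^+\|_2=O(\sqrt{nV})$ too. Since $|\psi_{ki}(z)|\le|z|$, we also have $\|\xi\|_2^2=O(nV)$.

By (7) and the $\ell^1$ bound on $(I-M)^{-1}$, we get $\|\xi-\hat\xi\|_1=O(\|\zeta\|_2^2)=O(nV)$. The first equality in (9) gives $\sum_B\hat\xi_i=O(nV)$. Finally, $u_i\le1$ bounds $\xi_i$ above by a constant, so $e^{\xi_i}\le1+\xi_i+O(\xi_i^2)$. Together these give

$$
\frac1{n_B}\sum_{i\in B}u_i\le1-\rho^*+O(V). \tag{11}
$$

**Step 2: small clusters.** Suppose the ball of radius $\ell$ around $i$ is a tree. By the interpretation of $u_i$ in section 3.2, the cluster of $i$ has at most $\ell$ nodes and no seed with probability at most $u_i$. By (11), clusters of at most $\ell$ nodes contribute at most $1-\rho^*+O(V)+\chi_\ell$ to $1-\rho(G)$.

**Step 3: large clusters.** Call a node remote if it is blue and $c_i=0$. There are at most $nV/b^2$ remote nodes. Clusters in which at least half the nodes are remote thus have total size at most $2nV/b^2$, and they contribute $O(V)$.

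Any other cluster of size greater than $\ell$ has more than $\ell/2$ nodes that are not remote. We bound the probability that a given node lies in such a cluster and the cluster has no seed.

If the cluster has at least $p\ell/(8d)$ red nodes, its conditional probability of having no seed is at most $s_R^{p\ell/(8d)}$.

Otherwise it has at least $\ell/4$ blue nodes that are not remote. It therefore touches at least $\ell/4$ cross-group edges. Fewer than $p\ell/8$ of these are open, since each open one has its red end in the cluster. Explore the cluster by revealing its incident edges one at a time. The successive cross-group edges revealed are independent Bernoulli($p$) trials. By the Chernoff bound, fewer than $p\ell/8$ of the first $\lceil\ell/4\rceil$ are open with probability at most $e^{-p\ell/32}$.

Adding these contributions proves the theorem. ∎

*Remark 2.* As the girth grows, the two theorems give $\eta V\le\rho^*-\rho\le CV+o(1)$. By section 2.1, the total loss of reach is then comparable to the excess of $r^{(2)}$, however the longer paths are arranged.

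### 4.3 Optimal Networks

**Proposition 1.** *Along a sequence of $d$-regular networks with means $a,b$, we have $\rho\to\rho^*$ if and only if $V\to0$ and $\chi_\ell\to0$ for every $\ell$. Such a sequence exists if and only if $a$ and $b$ are integers.*

*Proof.* Theorem 2 gives sufficiency. Conversely, let $\rho\to\rho^*$. Theorem 1 gives $V\to0$. This forces $a,b$ to be integers and $e_i=0$ for all but $o(n)$ nodes.

Fix $\ell$. Consider a blue node $i$ whose $\ell$-ball contains a cycle and on whose $(\ell+1)$-ball $e$ vanishes. The $\ell$-ball contains a self-avoiding path $i=i_0,\dots,i_m$ with $i_m$ adjacent to some $j\in\{i_0,\dots,i_{m-2}\}$. When (3) is iterated along this path, the factor $q+pv_{j i_m}$ is absent, because $j$ has been deleted.

Every blue node in the larger ball has a red neighbor. So a non-backtracking walk of at most two steps from $j$, not starting toward $i_m$, reaches a red node. Hence $q+pv_{ji_m}\le1-p^3(1-s_R)$. All other factors are at least $q$, so the bound of Lemma 1 at $i$ improves by at least $p^3(1-s_R)(ps_Rq^d)^{m+1}$. Since $m$ is bounded in terms of $d$ and $\ell$, (10) forces $\chi_\ell\to0$.

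For existence, take $2d$ disjoint complete bipartite graphs, each with $b$ red and $a$ blue nodes. Add a $(d-a)$-regular graph on the red nodes and a $(d-b)$-regular graph on the blue nodes. The result has $V=0$. Every finite graph has finite covers of arbitrarily large girth, and covers of this one again have $V=0$ and means $a,b$. ∎

We also obtain a sharp bound on the influence of any fixed seed set in terms of its edge boundary.

**Proposition 2.** *Let $G$ have maximum degree at most $d$. Seed exactly a set $R$, and suppose $b\,(n-|R|)>0$ edges leave $R$. The expected fraction of the other nodes that are informed is at most $1-q^b\tau^{d-b}$, where $\tau$ is the smallest solution above $q$ of*
$$\tau=q+pq^b\tau^{d-b-1}.$$
*For integer $b$, no smaller bound in terms of $d,b,p$ is valid.*

*Proof.* Take $s_B=1$ and let $s_R\to0$ in Remark 1. In (5), $U_R\to0$ and $w_{RB}\to0$. Every limit point of $w_{BB}$ lies in $[0,w_c]$ and solves $w=pq^{d-2}(1+w)^{d-b-1}$. The function $w/(1+w)^{d-b-1}$ is strictly increasing on this interval, so the limit is the smallest positive solution. Substitute $\tau=q(1+w)$.

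Lowering $s_R$ can only increase reach. Sharpness therefore follows by applying Proposition 1 for each $s_R>0$ and letting $s_R\to0$. ∎

## 5 Degree Heterogeneity

In this section, we prove the same principle in two settings with unequal degrees. We keep the groups, the cross-group degrees $c_i$ and the parameters $p,s_R,s_B$. Other notation is local to each subsection.

### 5.1 Arbitrary Networks with Limited Attention

Let $A$ be any symmetric nonnegative adjacency matrix with degrees $d_i>0$. Put $P_{ij}=A_{ij}/d_i$ and $\langle z,z'\rangle=\sum_i d_iz_iz_i'/\sum_i d_i$. Let $\alpha_g>0$ be the fraction of the total degree of group $g$ that goes to the other group. Brokerage is now

$$
W=\frac{\sum_id_i\,(c_i/d_i-\alpha_{g_i})^2}{\sum_id_i}.
$$

Suppose each node responds to the average state of its neighbors. The response $F:[0,1]\to[0,1)$ is concave and differentiable, with $F(0)=0$ and $F'>0$. Put $F_g=1-s_g+s_gF$, and write $\bar g$ for the group other than $g$. Let $(x_R,x_B)$ be the largest solution in $[0,1]^2$ of

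$$
x_g=F_g(y_g),\qquad y_g=(1-\alpha_g)x_g+\alpha_gx_{\bar g}.
$$

This is the prediction obtained by replacing $A$ with its expectation under the fitted DCSBM.

**Theorem 3.** *If $X\in[0,1]^n$ satisfies $X_i\le F_{g_i}((PX)_i)$ for all $i$, then*
$$
\frac{\sum_{i\in B}d_iX_i}{\sum_{i\in B}d_i}\le x_B-\eta' W,
$$
*where $\eta'>0$ depends only on $F,s_R,s_B,\alpha_R,\alpha_B$.*

*Proof.* Let $x^0$ be the largest fixed point of $F_B$. Then $F_B(y)<y$ for $y>x^0$, and monotone iteration from $(x^0,x^0)$ gives $x_R,x_B\ge x^0$.

If $x_R\le x_B$, then $x_B\le F_B(x_B)$, so $x_R=x_B=x^0$. This contradicts $F_R>F_B$. Hence $x_R>x_B$, and it follows that $y_B$, $x_B$ and $y_R$ all exceed $x^0$. Concavity gives $\phi_g:=F_g'(y_g)\le F_B'(y_g)<1$.

The operator $H=\operatorname{diag}(1/\phi_{g_i})-P$ is therefore self-adjoint and positive definite, with an entrywise nonnegative inverse. Let $\delta$ be $P\mathbf 1_R$ minus its degree-weighted group averages, so that $\langle\delta,\delta\rangle=W$. For $z_i=X_i-x_{g_i}$, the tangent bound on $F_g$ gives $Hz\le(x_R-x_B)\delta$. Thus $z\le(x_R-x_B)H^{-1}\delta$.

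Let $\lambda$ equal $1$ on $B$ and $t=\alpha_R/(\phi_R^{-1}-1+\alpha_R)<1$ on $R$. Then

$$
H\lambda=\mu\mathbf 1_B+(1-t)\delta,\qquad \mu=\phi_B^{-1}-1+\alpha_B(1-t)>0 .
$$

Since $\langle\lambda,\delta\rangle=0$,

$$
\mu\langle\mathbf 1_B,H^{-1}\delta\rangle=-(1-t)\langle\delta,H^{-1}\delta\rangle\le-\frac{(1-t)\,W}{1+1/\min_g\phi_g}.
$$

Combining this with the bound on $z$ proves the claim. ∎

*Remark 3.* The hypothesis holds for an exact stochastic cascade. On a simple graph, let each informed neighbor of $i$ transmit to it independently with probability $p_i=1-e^{-\beta/d_i}$, where $\beta>0$. Let $X_i$ be the probability that $i$ is informed. The argument for (3), followed by convexity, gives

$$
1-X_i\ge s_{g_i}\prod_{j\sim i}(1-p_iX_j)\ge s_{g_i}e^{-\beta(PX)_i}.
$$

So the theorem applies with $F(y)=1-e^{-\beta y}$. For this cascade, the DCSBM prediction overstates degree-weighted blue reach on every network with $W>0$.

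### 5.2 The Mixed-Propensity Model

We return to a common transmission probability $p$ and consider the undirected form of the model of Jahani et al. (2022). Its mean matrix has the same form as in the popularity-adjusted block model of Sengupta and Chen (2018).

Let $n_g/n\to\pi_g>0$. Each node of group $g$ independently draws an expected degree $k>0$ and a cross-group share $h\in(0,1)$ from a law $\nu_g$. We assume that $k$ has the same law in both groups, with finite mean $\bar k$, and that

$$
E_g[h\mid k]=\alpha_g,\qquad \pi_R\alpha_R=\pi_B\alpha_B .
$$

The first condition separates brokerage from a systematic shift of cross-group ties toward hubs. Edge counts are independent Poisson variables with means

$$
\frac{k_i(1-h_i)\,k_j(1-h_j)}{n\pi_g(1-\alpha_g)\bar k}\ \text{ within group }g,\qquad \frac{k_ih_i\,k_jh_j}{n\pi_R\alpha_R\bar k}\ \text{ across groups}.
$$

The DCSBM is the case $h\equiv\alpha_g$. We say that $\nu'$ has *more brokerage* than $\nu$ if the law of $k$ is the same and, in each group and given $k$, the law of $h$ under $\nu'$ is a mean-preserving spread of its law under $\nu$.

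**Theorem 4.** *Expected blue reach converges to a limit $\rho(\nu)$ as $n\to\infty$. If $\nu'\ne\nu$ has more brokerage than $\nu$, then $\rho(\nu')<\rho(\nu)$. In particular, the DCSBM uniquely maximizes blue reach among these models for a given law of $k$ and given $\alpha_R,\alpha_B$.*

*Proof.* **Step 1: the limit.** Let $E_g^{\rm in}$ and $E_g^{\rm out}$ be expectations under $\nu_g$ reweighted by $k(1-h)$ and by $kh$, each normalized to a probability law. Under both, $k$ has its size-biased law. For a node of group $g$, put

$$
u=s_g\exp\big(-pk[(1-h)x_{gg}+hx_{\bar gg}]\big),
$$

and consider the four equations

$$
x_{gg}=1-E_g^{\rm in}u,\qquad x_{g\bar g}=1-E_g^{\rm out}u. \tag{12}
$$

Write them as $x=T(x)$ on $[0,1]^4$. The map $T$ is increasing, and every solution is positive. If two solutions had $\tau=\min_e x_e/x'_e<1$, strict concavity along the ray through $x'$ would give $x\ge T(\tau x')>\tau x'$ in every coordinate. This is impossible, so the solution is unique.

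The neighborhood of a random node converges in law to the multitype Poisson branching process with the edge intensities above (Bollobás et al., 2007; van der Hofstad, 2024, Chapter 3). Limiting reach thus lies between the probability that the root cluster has a seed and the probability that it has a seed or is infinite. These correspond to the smallest and largest solutions of (12). They coincide, so $\rho(\nu)=1-E_Bu$.

**Step 2: a red neighbor is the better source.** Let $F_g(y)=1-s_gE[ke^{-pky}]/\bar k$, with largest fixed points $x_B^0<x_R^0$. The map $T$ preserves $[x_B^0,x_R^0]^4$, so the solution lies in this box. The two coordinates sent by red nodes exceed $x_B^0$, and hence so do the other two.

The Jacobian $J$ of $T$ at the solution is nonnegative. Its row sums are $E_g^{\rm in}[pku]$ and $E_g^{\rm out}[pku]$. They are at most $F_B'(\min_e x_e)$, which is less than 1 by concavity. Moreover,

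$$
x_{RB}>x_{BB},\qquad x_{RR}>x_{BR}. \tag{13}
$$

If the first inequality failed, we would have $x_{BB}\le F_B(x_{BB})$, contradicting $x_{BB}>x_B^0$. If the second failed, we would have $x_{RR}\ge F_R(x_{RR})$. That gives $x_{RR}\ge x_R^0>F_B(x_R^0)\ge x_{BR}$, again a contradiction.

**Step 3: a blue neighbor is the more valuable recipient.** Define $\lambda$ by

$$
\lambda_{gg}=E_g^{\rm in}[pu\Lambda],\qquad \lambda_{g\bar g}=E_g^{\rm out}[pu\Lambda],\qquad \Lambda=\mathbf 1_{g=B}+k[(1-h)\lambda_{gg}+h\lambda_{\bar gg}]. \tag{14}
$$

The linear part of this system is $J$, so it has a unique solution, which is positive. We claim that

$$
\lambda_{RR}\le\lambda_{BR},\qquad \lambda_{RB}\le\lambda_{BB}. \tag{15}
$$

The red equations show that $\lambda_{RR}$ and $\lambda_{RB}$ are both less than $\max(\lambda_{RR},\lambda_{BR})$. Hence both are less than $\lambda_{BR}$.

By (13), $u$ decreases in $h$ on blue nodes. So $u$ and $h$ have nonpositive covariance given $k$, and therefore $E_B^{\rm out}[pu]\le E_B^{\rm in}[pu]$ and $E_B^{\rm out}[pku]\le E_B^{\rm in}[pku]$. If $\lambda_{RB}>\lambda_{BB}$, the blue equations give

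$$
\lambda_{BB}\ge E_B^{\rm in}[pu]+\lambda_{BB}E_B^{\rm in}[pku],\qquad \lambda_{RB}\le\lambda_{BR}\le E_B^{\rm in}[pu]+\lambda_{RB}E_B^{\rm in}[pku].
$$

Since $E_B^{\rm in}[pku]<1$, these imply $\lambda_{RB}\le\lambda_{BB}$, a contradiction. This proves (15).

**Step 4: interpolation.** Let $\nu^t=(1-t)\nu+t\nu'$. Steps 1–3 apply to each $\nu^t$. The solution of (12) is continuously differentiable in $t$ because $I-J$ is invertible. The exponential decay of $u$ in $k$ justifies differentiating the expectations. For any fixed $\lambda$, equations (12) give

$$
\sum_g\pi_gE_g[\Lambda(1-u)]=\pi_B\,\rho(\nu^t)+\bar k\sum_g\pi_g\big[(1-\alpha_g)\lambda_{gg}x_{gg}+\alpha_g\lambda_{\bar gg}x_{g\bar g}\big].
$$

Differentiate in $t$ with $\lambda$ held fixed, and then choose $\lambda$ as in (14). The terms containing $dx/dt$ cancel, since $\pi_R\alpha_R=\pi_B\alpha_B$. Also, $\Lambda$ has the same integral under $\nu_g$ and $\nu'_g$. What remains is

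$$
\pi_B\frac{d}{dt}\rho(\nu^t)=-\sum_g\pi_g\int\Lambda u\ d(\nu'_g-\nu_g).
$$

Fix $k$. As a function of $h$, $\Lambda$ is positive and affine, and $u$ is a nonconstant exponential. By (13) and (15), both are nondecreasing in the red group and both are nonincreasing in the blue group. Hence $(\Lambda u)''=2\Lambda'u'+\Lambda u''>0$. A nontrivial mean-preserving spread strictly raises the integral of a strictly convex function, so the derivative is negative for every $t$. ∎

## 6 Conclusion

In a regular network, homophily sets a ceiling on how much of the disadvantaged group a cascade can reach, and unequal sharing of cross-group ties keeps reach below it. The ceiling is approached only when ties are shared almost equally and short cycles are rare. When short cycles are rare, the shortfall has the same order as the excess assortativity on paths of length 2. This supports the emphasis that Jahani et al. (2022) placed on that statistic, which can be computed from each node's counts of in-group and cross-group ties alone.

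The results concern two groups, reciprocal ties and final reach. Section 2.2 shows that the comparison can reverse at a fixed time horizon. For non-integer mean cross-group degrees, Theorem 1 holds but does not identify the exact optimum. For unequal degrees and a common transmission probability, our sharp comparison is within the random model of section 5.2. Directed networks, including the school networks that motivated the question, are not covered, because the proofs rely on the symmetry of ties.

## 7 Appendix

We use the notation of section 3.3.

### 7.1 Identities on a Cross-Group Edge

Take any $U_R,U_B\in(0,2]$. The first two equalities in each line of (5) determine four positive messages. Put $D=U_B-U_R$ and $Z_g=1+2w_{gg}=\sqrt{1+4U_g}\le3$. Then $\sigma_g=(1-1/Z_g)/2$ and

$$
x=\frac{S-1-D}2,\qquad y=\frac{S-1+D}2,\qquad S^2=Z_R^2+2D+D^2=Z_B^2-2D+D^2 . \tag{16}
$$

Differentiation gives

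$$
\frac{\partial\log(1+y)}{\partial U_B}=\frac1S,\qquad \frac{\partial\log(1+y)}{\partial U_R}=-\frac{xy}{SU_R},\qquad \frac{d\log(1+w_{gg})}{dU_g}=\frac{\sigma_g}{U_g}, \tag{17}
$$

with symmetric formulas for $x$. Integrating from $D=0$,

$$
\gamma_R=\int_0^D\frac{dr}{\sqrt{Z_R^2+2r+r^2}},\qquad \gamma_B=\int_0^D\frac{dr}{\sqrt{Z_B^2-2r+r^2}} .
$$

So both have the sign of $D$.

Now let $D\ge0$. For $0\le r\le D$, we have $Z_R^2\le Z_R^2+2r+r^2\le Z_B^2-2r+r^2\le Z_B^2$, because $Z_B^2-Z_R^2=4D$ and $D\le2$. Hence $S\le Z_B$ and

$$
D/Z_B\le\gamma_B\le\gamma_R\le D/Z_R . \tag{18}
$$

Using $U_R+U_B=S-1+2xy$, we obtain

$$
N=\frac{U_R+U_B}2+\frac12\Big(1-\frac S{Z_B}\Big)\ge\frac{U_R+U_B}2 . \tag{19}
$$

Finally, the equalities defining the messages give

$$
y=w_{BB}e^{\gamma_B},\quad 1+x=(1+w_{BB})e^{-\gamma_B},\quad x=w_{RR}e^{-\gamma_R},\quad 1+y=(1+w_{RR})e^{\gamma_R}.
$$

Substituting these into $D=y-x$, $S=1+x+y$ and $N=U_B+\sigma_BS-y$ yields

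$$
\begin{gathered}
D=Z_B\sinh\gamma_B-\cosh\gamma_B+1=Z_R\sinh\gamma_R+\cosh\gamma_R-1,\\
S=Z_B\cosh\gamma_B-\sinh\gamma_B,\qquad N=U_B\Big(1-\frac{2\sinh\gamma_B}{Z_B}\Big).
\end{gathered} \tag{20}
$$

### 7.2 Proof of Lemma 2

Define $\varphi(w(1+w))=\log w-(d-1)\log(1+w)$. The remaining equations in (5) read

$$
\varphi(U_R)-a\gamma_R-\log K_R=0,\qquad \varphi(U_B)+b\gamma_B-\log K_B=0. \tag{21}
$$

The function $\varphi$ increases strictly on $(0,U_c]$, starting from $-\infty$. By (2), there are $U_R^0<U_B^0\le U_c$ with $\varphi(U_g^0)=\log K_g$.

On the square $[U_R^0,U_B^0]^2$, the left side of the equation for group $g$ is nonpositive on the face $U_g=U_R^0$ and nonnegative on the face $U_g=U_B^0$. This follows because each $\gamma_g$ has the sign of $D$. The Poincaré–Miranda theorem then gives a common zero in the square.

If $D\le0$ at this zero, then $\varphi(U_R)\le\log K_R<\log K_B\le\varphi(U_B)$, a contradiction. Thus $U_R<U_B$. Also $\varphi(U_B)<\log K_B$, so $U_B<U_c$.

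For uniqueness, divide the two left sides of (21) by $a$ and $b$. By (17), the Jacobian of this map on $(0,U_c)^2$ is symmetric with off-diagonal entry $-1/S$. Its red diagonal entry is

$$
\frac{1-(d-a)\sigma_R+a\,xy/S}{aU_R}\ge\frac{S/d+xy}{SU_R},
$$

and the blue entry has the analogous bound. Both $\sigma_g$ are below $1/d$ on this square. So (19), with the groups exchanged if $D<0$, gives $S/d+xy>\sqrt{U_RU_B}$. The Jacobian is therefore positive definite on a convex set, and the map is injective. ∎

### 7.3 Proof of Lemma 3

(i) The first two claims follow from (18) and (19). Put $\theta=w_{BB}/(1+w_{BB})$ and $r=e^{\gamma_B}>1$. Since $w_{BB}\le1$,

$$
\frac{x}{1+x}=\theta\Big(1-\frac{r-1}{w_{BB}}\Big)\le\theta(2-r),\qquad \frac y{1+y}\le\theta r .
$$

The product is at most $\theta^2$, since $r(2-r)\le1$.

(ii) Both $\kappa_g$ are affine in $t$, and the claimed inequalities are linear in $(\kappa_R,\kappa_B)$. It suffices to check the two endpoints. Put $z=Z_B/Z_R$. Then

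$$
1<z^2=\frac{1+4U_B}{1+4U_R}\le\frac{U_B}{U_R},\qquad \frac1z\le\frac{\gamma_B}{\gamma_R}\le1, \tag{22}
$$

where the second pair of inequalities follows from (18).

*The endpoint $t=0$.* Here $\Gamma_R=U_B/S$ and $\Gamma_B=N/S$. By (19) and (20), $U_R\le N\le U_B$. So $\Gamma_R/\Gamma_B\in[1,U_B/U_R]$, and (22) gives the claim.

*The endpoint $t=U_B/N$.* Substituting $U_B=tN$ gives

$$
\Gamma_R=t(\sigma_B-\sigma_R)=\frac{t(z-1)}{2Z_B},\qquad \Gamma_B=\frac tS\Big(\frac{N^2}{U_B}-U_R\Big).
$$

Write $\mathrm{ch}=\cosh\gamma_B$ and $\mathrm{sh}=\sinh\gamma_B$. By (20) and $4U_B=Z_B^2-1$,

$$
\frac{N^2}{U_B}-U_R=D-(Z_B^2-1)\Big(\frac{\mathrm{sh}}{Z_B}-\frac{\mathrm{sh}^2}{Z_B^2}\Big)=\Big(\mathrm{ch}-\frac{\mathrm{sh}}{Z_B}\Big)\Big(\mathrm{ch}-1+\frac{\mathrm{sh}}{Z_B}\Big).
$$

The first factor is $S/Z_B$. Since $Z_B\,\mathrm{sh}=D+\mathrm{ch}-1$, the second is $D(1+\varepsilon)/Z_B^2$, where

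$$
\varepsilon=\frac{(Z_B^2+1)(\mathrm{ch}-1)}D\ge0 .
$$

Thus both $\Gamma_g$ are positive. Using $z-1=4Dz^2/(Z_B^2(1+z))$, we get

$$
\frac{\Gamma_R}{\Gamma_B}=\frac{2z^2}{(1+z)(1+\varepsilon)} .
$$

This is at most $z^2$, so (22) gives $\kappa_R/\kappa_B\le U_B/U_R$.

For the lower bound, (18) and (20) give $\mathrm{sh}\le\sinh\gamma_R\le D/Z_R$. Also $\mathrm{ch}-1\le\mathrm{sh}^2/2$ and $Z_B^2\le9$. Hence

$$
\varepsilon\le\frac{5D}{1+4U_R}\le\frac D{U_R}+\frac D9 .
$$

The last inequality is equivalent to $4U_R^2-8U_R+9\ge0$, which always holds. So $1+\varepsilon\le(U_B/U_R)(1+D/9)$.

On the other hand, $1/z=\sqrt{1-4D/Z_B^2}\le1-2D/9$, which gives $2z/(1+z)\ge1+D/9$. By (22),

$$
\frac{\kappa_R}{\kappa_B}\ge\frac{2z}{(1+z)(1+\varepsilon)}\ge\frac{U_R}{U_B}.\qquad ∎
$$
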